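# Information Bounds for Upper Expectation Models with Unknown Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an upper expectation model, each observation is drawn from some member of a given family of distributions. That member is not observed, and it may be chosen in response to earlier data. We determine the cost of this uncertainty relative to the hardest i.i.d. model formed from mixtures of the family. For a parameter in a compact convex set and squared error, there is no first-order cost: the minimax risk is asymptotically the largest Cramér–Rao bound of a finite mixture. This requires uniform differentiability, Hellinger separation, and a continuity condition that is automatic in regression. The family may be infinite and noncompact. For identifying one of $M$ parameter values with error probability $\delta<1/2$ in any dominated model, the sample size grows by a factor of at most $(1-\delta)^{-1}\log\log M+O_\delta(1)$. The constant before $\log\log M$ cannot be taken below one. Finally, we give a Gaussian regression with $p$ coefficients in which adaptive grouping increases the squared maximum-norm risk by a factor of order at least $\log\log p$.

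**Keywords:** upper expectation; unknown groups; information bound; incidental parameters; Poisson subsampling

**MSC:** 62C20; 62F12; 62J05

## 1. Introduction

Data gathered from many sources seldom follow one distribution. Sublinear expectation [1] describes such data by a family of distributions. Under its notion of independence, a different member may generate each observation, and the choice may depend on the past. There is no single likelihood, so the classical standard for judging an estimator is not available.

Ref. [2] introduced upper expectation regression for $k$ known groups. Ref. [3], the starting point of this paper, added group-specific means and derived optimal Poisson subsampling probabilities for a mini-max estimator. It names unknown grouping and large $k$ as open problems. Refs. [4,5] developed further estimators under distribution uncertainty, and ref. [6] studied the G-normal tails that arise in testing. These works analyze particular procedures. They leave open how accurate the best procedure is.

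A natural guess comes from Stein [7]: a model should be as hard as its hardest parametric submodel. This principle can fail even for i.i.d. data [8]. It holds for a scalar location parameter in Huber's convex classes of symmetric laws [9]. For incidental parameters [10], efficiency results are known when these parameters are i.i.d. or fixed in advance, with constructions that exploit the structure of the mixture [11–13]. More recently, ref. [14] obtained near-optimal rates for a mean with unknown variances fixed in advance, and ref. [15] proved a local minimax theorem for misspecification-averse preferences.

For testing, two convex hypotheses are about as hard as their closest pair [16], even against an adaptive opponent [17]. For $M$ hypotheses, combining pairwise tests gives optimality within a factor of order $\log M$ in sample size [18].

The first contribution of this paper is an exact information bound for smooth upper expectation models under squared error (Theorem 1). It allows a vector parameter and any number of hidden, adaptively chosen groups. The mixing distribution is never estimated, and no entropy condition is imposed on the family. In regression with a domination condition, the bound also gives the shortest fixed-length confidence intervals, and their critical values are the classical normal ones (Theorem 2).

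The second contribution is the cost of identifying a finite parameter without smoothness. The factor $\log M$ can be replaced by $\log\log M$ (Theorem 3), and this is sharp (Theorem 4). A related construction shows that Theorem 1 fails for the maximum norm (Theorem 5). To our knowledge, Theorems 1 and 3 are new in this generality even for i.i.d. data from an unknown mixture.

The idea behind Theorem 1 is that the classical information bound supplies the hypothesis of Blackwell's approachability theorem [19]. We implement this by online gradient descent, following [20,21]. Predictable weights were used to remove the bias of adaptively collected data in [22]. The pilot estimator is Birgé's [16,23]. The entropy argument for Theorem 3 is related to that of [24] and to the analysis of greedy set cover.

Section 2 describes the model. Section 3 gives the estimator and the information bound. Section 4 treats other losses, and Section 5 gives regression and subsampling examples. Section 6 concludes. The proofs are in Appendix A.

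## 2. Upper Expectation Model with Unknown Groups

### 2.1. Preliminaries

Let $\mathcal G$ be a measurable space of *groups*. For $\theta\in\Theta$ and $a\in\mathcal G$, let $f_{\theta,a}(z)$ be a density with respect to a $\sigma$-finite measure $\nu$, jointly measurable in $(a,z)$. Write $E_{\theta,a}$ for its expectation. The statistician knows this family and observes only $Z_1,\dots,Z_N$.

A *strategy* chooses the group $a_t$ as a measurable function of $\theta$, of $Z_1,\dots,Z_{t-1}$, and possibly of private randomization. Then $Z_t$ is drawn from $f_{\theta,a_t}$. The upper expectation $\mathbb E_\theta$ and upper probability $\mathbb P_\theta$ are suprema over all strategies. This is the usual representation of an i.i.d. sequence under sublinear expectation [1].

A strategy is *nonadaptive* if all groups are chosen before sampling begins. Both i.i.d. mixtures and the $k$-sample model of [2,3] are of this kind.

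The main example is the regression

$$Y=\beta^\top x+\varepsilon,\qquad f_{\beta,a}(x,y)=q_a(x,\,y-\beta^\top x). \tag{1}$$

Here $\theta=\beta$, the function $q_a$ is the joint density of $(x,\varepsilon)$ in group $a$, and $\nu$ is a product measure whose second factor is Lebesgue measure. Unknown group means and variances are covered by letting $a$ range over their possible values.

For a finitely supported probability $\lambda$ on $\mathcal G$, put $f_{\theta,\lambda}=\sum_a\lambda_af_{\theta,a}$. Let $\mathcal P_\theta$ be the convex set of these mixtures. We write $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$. Matrices carry the Frobenius norm and inner product, and $\log$ is the natural logarithm.

### 2.2. The Information Bound

In this subsection and in Section 3, $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior. The densities are defined on an open set $U\supset\Theta$ and have scores $s_{\theta,a}$, as specified in Assumption 1 below.

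The score of the mixture $f_{\theta,\lambda}$ is $\sum_a\lambda_as_{\theta,a}f_{\theta,a}/f_{\theta,\lambda}$. Let $\tilde s_{\theta,\lambda}$ be its residual after projection, in $L^2(f_{\theta,\lambda})$, on the span of $\{f_{\theta,a}/f_{\theta,\lambda}:\lambda_a>0\}$. Then

$$I_{\theta,\lambda}=\int\tilde s_{\theta,\lambda}\tilde s_{\theta,\lambda}^\top f_{\theta,\lambda}\,d\nu$$

is the classical efficient information for $\theta$ in a finite mixture with unknown weights. For a $q\times p$ matrix $C$, define

$$\Gamma=\Gamma(C)=\sup_{\theta\in\operatorname{int}\Theta}\ \sup_\lambda\ \operatorname{tr}\big(CI_{\theta,\lambda}^{-1}C^\top\big). \tag{2}$$

The role of the inverse information matrix is thus played by a sublinear function of $C^\top C$.

## 3. Efficient Estimation

### 3.1. Estimation Method

Let $u$ be a pilot estimate. Suppose that $\psi$ has mean zero at $u$ in every group. At the true parameter, its mean in group $a$ is close to $D_a(\theta-u)$, where $D_a=E_{u,a}[\psi s_{u,a}^\top]$. To estimate $C\theta$ efficiently, we need the average slope to be $C$ and the average variance to be at most $\Gamma$.

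For a known mixture, $\psi=CI_{u,\lambda}^{-1}\tilde s_{u,\lambda}$ does this. Here the mixture can change at every step, so we introduce a Lagrange multiplier $A\in\mathbb R^{q\times p}$ for the slope constraint. Lemma A3 shows that, up to small errors, one function $\psi_A$ satisfies

$$E_{u,a}|\psi_A|^2\le\Gamma+2\langle A,D_a-C\rangle\qquad\text{for all groups }a.$$

It also gives a bounded statistic $\chi_A$ whose mean is close to $D_a$ in every group. Only the finite-dimensional multiplier has to be learned.

**Algorithm 1.** The constants $\gamma,\kappa,R,\epsilon$ and a truncation level $B$ are specified in the proof of Theorem 1.

1. Compute the pilot $u$ of Lemma A2 from the first $\lceil\gamma N\rceil$ observations. Renumber the others as $Z_1,\dots,Z_{N_1}$.
2. Fix a finite $\epsilon$-net of the ball $\{\|A\|\le R\}$, and set $A_1=0$.
3. For $t=1,\dots,N_1$, let $(\psi_t,\chi_t)$ be the pair that Lemma A3 attaches to the net point nearest to $A_t$. Let $A_{t+1}$ be the projection of $A_t-N^{-1/2}\{\chi_t(Z_t)-C\}$ on the ball.
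4. Put $T_0=Cu+N_1^{-1}\sum_t\psi_t(Z_t)$. Return its projection on the ball with center $Cu$ and radius $\|C\|\kappa/\sqrt N$.

### 3.2. Theoretical Properties

**Assumption 1.** There is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that

$$\Big\|\sqrt{f_{\theta+h,a}}-\big(1+\tfrac12h^\top s_{\theta,a}\big)\sqrt{f_{\theta,a}}\Big\|_2\le|h|\,\omega(|h|)$$

for all $a$, $\theta\in\Theta$ and $\theta+h\in U$. Moreover, $\sup_{\theta,a}E_{\theta,a}[|s_{\theta,a}|^2;|s_{\theta,a}|>b]\to0$ as $b\to\infty$.

**Assumption 2.** For every $\epsilon>0$ there is $\delta>0$ with the following property. If $\|f_{\theta,\lambda}-f_{\theta,\lambda'}\|_1\le\delta$ for some $\theta\in\Theta$, then $\|f_{\theta',\lambda}-f_{\theta',\lambda'}\|_1\le\epsilon$ for all $\theta'\in U$.

**Assumption 3.** There is $c_0>0$ such that $d_H(f,g)\ge c_0|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$, $f\in\mathcal P_\theta$ and $g\in\mathcal P_{\theta'}$.

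Assumption 1 is uniform differentiability in quadratic mean. Assumption 2 always holds in model (1), because the distance in question does not depend on $\beta$. Under Assumption 1, it also holds for finitely many groups whose densities are linearly independent at each $\theta\in\Theta$. By Le Cam's two-point bound, Assumption 3 is necessary for estimating $\theta$ with minimax risk $O(1/N)$.

**Theorem 1.** *Under Assumptions 1–3, for every matrix $C$ we have $\Gamma(C)<\infty$ and*

$$\lim_{N\to\infty}\ N\,\inf_T\ \sup_{\theta\in\Theta}\ \mathbb E_\theta|T-C\theta|^2=\Gamma(C).$$

*The limit is the same if only nonadaptive strategies, or only i.i.d. mixtures, are allowed.*

The next theorem concerns confidence intervals. Its extra condition holds whenever the number of groups is finite.

**Theorem 2.** *Consider model (1) under Assumptions 1 and 3. Suppose that $q_a\le Kq_{\lambda_0}$ for all $a$, for some constant $K$ and finite mixture $q_{\lambda_0}$. For every $c\ne0$ there are randomized estimators $T_N$ such that*

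$$\sqrt N\,(T_N-c^\top\beta)\xrightarrow{d}\mathcal N\big(0,\Gamma(c^\top)\big)$$

*uniformly over $\beta\in\Theta$ and all strategies. Hence $T_N\pm z_{\alpha/2}\sqrt{\Gamma(c^\top)/N}$ has uniform asymptotic coverage $1-\alpha$. No fixed-length interval that is shorter by a constant factor has this coverage.*

The proofs of Theorems 1 and 2 are given in Appendix A.

## 4. The Cost of Adaptive Grouping for Other Losses

### 4.1. Identification without Smoothness

Now let $\Theta$ have $M\ge3$ elements, and drop Assumptions 1–3. A *selection* is a choice of one density $P_\theta\in\mathcal P_\theta$ for each $\theta$. It defines a classical problem with $M$ simple hypotheses.

**Theorem 3.** *Let $0<\delta<1/2$ and $0<\epsilon<1$. Suppose that every selection admits a rule that identifies $\theta$ from $n$ i.i.d. observations, with error probability at most $\delta$ for each $\theta$. The rule may depend on the selection. If*

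$$N\ge n\Big(\frac{\log\log M}{1-\delta}+K(\delta,\epsilon)\Big),$$

*then one randomized rule $\hat\theta$ satisfies $\max_\theta\mathbb P_\theta(\hat\theta\ne\theta)\le\epsilon$. The constant $K(\delta,\epsilon)$ depends only on $\delta$ and $\epsilon$.*

**Theorem 4.** *Let $n\ge2$, $0<\delta<1/2$, $L=\lceil\log_2(1/\delta)\rceil$, and $M=2^d$ with $d\ge2$. There is a model with $M$ parameter values and finitely many groups such that:*

1. *one rule using $n$ observations has error probability at most $\delta$ under all nonadaptive strategies;*
2. *every rule has $\max_\theta\mathbb P_\theta(\hat\theta\ne\theta)\ge1/2$ when $N\le(n-1)\{\log\log M-\log(n+L)\}$.*

The leading constants in these two theorems agree as $\delta\to0$ and $n\to\infty$.

### 4.2. The Maximum Norm

The classical Hájek–Le Cam bound is attained for general bowl-shaped losses. Under upper expectation this fails, even in Gaussian regression.

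**Theorem 5.** *Let $m=\lfloor\log_2\log_2(2p)\rfloor-3\ge1$. There is a model (1) with $\Theta=[-1,1]^p$, standard normal errors and finitely many groups, differing in their covariate laws, that satisfies Assumptions 1–3 and has the following properties.*

1. *Least squares, clipped to $\Theta$, satisfies $\limsup_N N\sup E\|\hat\beta-\beta\|_\infty^2\le5$, where the supremum is over $\beta$ and nonadaptive strategies.*
2. *Under all strategies, $\liminf_N N\inf_T\sup_\beta\mathbb E_\beta\|T-\beta\|_\infty^2\ge m/9$.*

The proofs of Theorems 3–5 are given in Appendix A.

## 5. Regression Examples and Poisson Subsampling

In both examples the covariates have finite fourth moments and positive definite second-moment matrices. The errors are normal, with variances bounded away from zero, so Assumption 1 holds. Assumption 3 follows by applying

$$\Big|\int\psi(f-g)\Big|\le d_H(f,g)\big(\|\psi\|_{L^2(f)}+\|\psi\|_{L^2(g)}\big)$$

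to $\psi=x(y-\beta^\top x)$.

### 5.1. Mean and Variance Uncertainty

Let $x$ have a fixed law with mean zero and covariance $\Sigma$. In group $(\mu,\sigma)$, let $\varepsilon\sim\mathcal N(\mu,\sigma^2)$ be independent of $x$, where $|\mu|\le b$ and $0<\underline\sigma\le\sigma\le\bar\sigma$. The score is orthogonal to all functions of $\varepsilon$. Therefore

$$\Gamma(C)=\operatorname{tr}(C\Sigma^{-1}C^\top)/I_*,$$

where $I_*$ is the infimum of the Fisher information for location over mixtures of the error laws. Theorem 2 applies with $\lambda_0$ supported on $(\pm b,\bar\sigma)$.

If $b=0$, then $I_*=\bar\sigma^{-2}$. The covariance $\bar\sigma^2\Sigma^{-1}$ found in [2,3] is then the information bound. If $\underline\sigma=\bar\sigma=\sigma$ and $b/\sigma\to\infty$, then $I_*\sim\pi^2/b^2$ [25]. Least squares has variance factor $b^2+\sigma^2$ when the means are $\pm b$ at random, so it loses a factor tending to $\pi^2$.

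### 5.2. Heterogeneous Covariates

Let the errors be $\mathcal N(0,\sigma^2)$ and independent of $x$, and let $k$ groups have second-moment matrices $\Sigma_1,\dots,\Sigma_k$. Then $I_{\beta,\lambda}=\sigma^{-2}\sum_i\lambda_i\Sigma_i$. By convexity of the matrix inverse,

$$\Gamma(C)=\sigma^2\max_i\operatorname{tr}(C\Sigma_i^{-1}C^\top).$$

Here the least favorable group depends on the target $C$.

### 5.3. Poisson Subsampling

Suppose that model (1) satisfies Assumptions 1 and 3. Let every covariate be recorded, and let each response be recorded with probability $r(x)\ge r_0>0$. The thinned data satisfy Assumptions 1–3, with $c_0$ replaced by $c_0\sqrt{r_0}$. Theorem 1 therefore gives the exact asymptotic minimax risk of each sampling rule $r$, which is the A-optimality criterion for unknown groups. In Section 5.1, when $E[r(x)x]=0$, the criterion is

$$\operatorname{tr}\big(C\{E[r(x)xx^\top]\}^{-1}C^\top\big)/I_*.$$

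## 6. Conclusions

Under Assumptions 1–3 and squared error, an upper expectation model is asymptotically exactly as hard as its hardest i.i.d. mixture. For identifying a finite parameter, the worst-case cost of adaptive grouping is a factor of order $\log\log M$.

Some limitations remain. The family of possible distributions must be specified, and our estimator depends on the target $C$. The procedures come from minimax theorems, and we make no claim about their computational cost. Theorem 3 concerns the whole parameter and does not cover decisions about only part of it. We also do not know whether $\log\log p$ is the largest possible gap for the maximum norm.

## Appendix A

We use four standard results.

* **Minimax theorem** [26]. Let $X$ be compact and convex and let $Y$ be convex. If $F$ is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$, then $\min_x\sup_yF=\sup_y\min_xF$. On $L^\infty(\nu)$ we use the weak-* topology.
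* **Loss of a label** [27]. Differentiability in quadratic mean is preserved when only a function of the observation is kept. The new score is the conditional expectation of the old one.
* **Hájek's bound** ([28], Theorem 8.11). In an i.i.d. model that is differentiable in quadratic mean with nonsingular information $I$, the local asymptotic minimax risk for $C\theta$ under a bowl-shaped loss $\ell$ is at least $E\ell(\mathcal N(0,CI^{-1}C^\top))$.
* **Martingale central limit theorem** [29]. If a martingale difference array satisfies the conditional Lindeberg condition, and its total conditional variance tends in probability to a constant $v$, then its sum converges to $\mathcal N(0,v)$.

We begin with three lemmas. The first two are essentially due to Birgé [16,23]. We include their proofs to cover adaptive strategies.

**Lemma A1.** *Let $\mathcal P,\mathcal Q$ be convex sets of densities with $\int\sqrt{fg}\le\rho$ for all $f\in\mathcal P$ and $g\in\mathcal Q$. Let $\rho'>\rho$. There is a test based on $m$ observations whose error probability is at most $(\rho')^m$ whenever the conditional densities all lie in $\mathcal P$, or all lie in $\mathcal Q$.*

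**Proof.** Take $0<\eta<\min(1,\rho'-\rho)$ and consider $\int\varphi f+\int g/\varphi$ over $\eta\le\varphi\le1/\eta$. This is convex and weak-* lower semicontinuous in $\varphi$, because $1/\varphi=\sup_{v\in[\eta,1/\eta]}(2v-v^2\varphi)$. For fixed $f,g$, clipping $\sqrt{g/f}$ to $[\eta,1/\eta]$ gives a value at most $2\rho+2\eta$.

By the minimax theorem, one $\varphi$ satisfies $\sup_f\int\varphi f+\sup_g\int g/\varphi\le2\rho'$. After multiplying $\varphi$ by a constant, both suprema are at most $\rho'$. Choose $\mathcal P$ when $\prod_t\varphi(Z_t)<1$, and choose $\mathcal Q$ otherwise. Successive conditioning and Markov's inequality give the bound. $\square$

**Lemma A2.** *Under Assumptions 1 and 3 there is a constant $K$ such that, for large $m$, some estimator $u$ based on $m$ observations takes finitely many values in $\operatorname{int}\Theta$ and satisfies*

$$\sup_\theta\mathbb P_\theta(\sqrt m\,|u-\theta|>v)\le Ke^{-v^2/K}\qquad(v>0).$$

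**Proof.** Take a maximal $m^{-1/2}$-separated subset of $\operatorname{int}\Theta$ as a grid. For a grid point $w$, let $\mathcal B_w$ consist of the densities within Hellinger distance $K_1m^{-1/2}$ of some member of $\mathcal P_w$. This set is convex because $d_H^2$ is jointly convex. By Assumption 1, we can choose $K_1$ so that $f_{\theta,a}\in\mathcal B_w$ whenever $|\theta-w|\le m^{-1/2}$.

If $|w-w'|\ge4K_1/(c_0\sqrt m)$, then $\mathcal B_w$ and $\mathcal B_{w'}$ are at distance at least $c_0|w-w'|/2$. Lemma A1 gives a test between them with error at most $\exp(-c_0^2m|w-w'|^2/8)$. Run all these tests. Let $\Delta(w)$ be the largest distance from $w$ to a point that beats it, or zero if there is none. Let $u$ minimize $\Delta$.

Let $w$ be a grid point nearest to $\theta$. Either $|u-w|<4K_1/(c_0\sqrt m)$, or one of $u,w$ beats the other. In the second case $|u-w|\le\Delta(w)$. At most $(2v+1)^p$ grid points lie within $v/\sqrt m$ of $w$. Summing the error probabilities over shells proves the claim. $\square$

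Put $K_0=\sup_{\theta,a}E_{\theta,a}|s_{\theta,a}|^2$ and $K_R=2+4R^2K_0$. The next lemma uses the invertibility of $I_{u,\lambda}$ and the finiteness of $\Gamma$. Both are established independently in the first step of the proof of Theorem 1.

**Lemma A3.** *Let Assumptions 1–3 hold, and fix $R>0$ and $0<\epsilon\le1$. There are constants $B_0,K_2$ with the following property. For all $u\in\operatorname{int}\Theta$, $\|A\|\le R$ and $B\ge B_0$, there exist an $\mathbb R^q$-valued function $\psi$ and an $\mathbb R^{q\times p}$-valued function $\chi$, with $|\psi|\le B$ and $\|\chi\|\le K_2$, such that for every $a$,*

$$E_{u,a}|\psi|^2\le K_R,\qquad|E_{u,a}\psi|\le K_R/B, \tag{A1}$$

$$E_{u,a}|\psi|^2\le\Gamma+2\langle A,D_a-C\rangle+\epsilon, \tag{A2}$$

$$\|E_{u,a}\chi-D_a\|\le\epsilon, \tag{A3}$$

*where $D_a=E_{u,a}[\psi s_{u,a}^\top]$.*

**Proof.** We omit $u$ from the notation where possible.

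*Finitely many groups.* Fix a finite set $S\subset\mathcal G$. Let $\Psi_S$ consist of the functions that are square integrable and have mean zero in each group of $S$. Put

$$g_a(\psi)=E_a|\psi|^2-2E_a[\psi^\top As_a],\qquad g_*=\min\{0,\ \Gamma-2\langle A,C\rangle\}.$$

If $\lambda$ has support $S$, then $\Psi_S$ is, coordinatewise, the orthogonal complement of the functions $f_a/f_\lambda$ in $L^2(f_\lambda)$. Thus $\sum_a\lambda_ag_a$ is minimized over $\Psi_S$ by $A\tilde s_\lambda$. Its minimum is

$$-\operatorname{tr}(AI_\lambda A^\top)\le g_*,$$

because $\operatorname{tr}(AI_\lambda A^\top)+\operatorname{tr}(CI_\lambda^{-1}C^\top)\ge2\langle A,C\rangle$. The infimum over $\Psi_S$ is a finite concave function of $\lambda$, so this upper bound extends to the closed simplex. The minimax theorem now gives a function $\psi^*$ with

$$E_a\psi^*=0,\qquad g_a(\psi^*)\le g_*+\epsilon/2\qquad(a\in S). \tag{A4}$$

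Since $g_a(\psi^*)\le1$, the Cauchy–Schwarz inequality gives $E_a|\psi^*|^2\le K_R$.

Set $\psi=\psi^*1\{|\psi^*|\le B\}$. This changes the mean by at most $K_R/B$. It changes the slope by at most

$$\sqrt{K_R}\,\big(E_a[|s_a|^2;|\psi^*|>B]\big)^{1/2}. \tag{A5}$$

The event in (A5) has probability at most $K_R/B^2$. By Assumption 1, (A5) tends to zero uniformly as $B\to\infty$. Hence (A1) and (A2) hold on $S$ for $B\ge B_0$, where $B_0$ does not depend on $S$, $u$ or $A$.

*All groups.* For each $a$, conditions (A1) and (A2) define a weak-* closed subset of the compact set $\{|\psi|\le B\}$. We have shown that these subsets have the finite intersection property. Therefore one $\psi$ satisfies (A1) and (A2) for all $a$.

*Estimating the slope.* Fix an entry $(i,j)$ and put $\eta=\epsilon/(3\sqrt{pq})$. As in (A5), truncating $\psi$ at a level $B_1$, chosen independently of $B$, changes every $D_a$ by at most $\eta$. Call the truncated function $\psi^\circ$. Assumption 1 gives, uniformly,

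$$\|f_{u+h,a}-f_{u,a}-h^\top s_{u,a}f_{u,a}\|_1=o(|h|).$$

So for a small fixed $\tau>0$, the entry $(D_a)_{ij}$ is within $2\eta$ of

$$\ell(a)=\tau^{-1}\int\psi^\circ_i\,(f_{u+\tau e_j,a}-f_{u,a})\,d\nu.$$

Extend $\ell$ affinely to mixtures. It is bounded by $2B_1/\tau$. By Assumption 2, there is $\delta>0$ such that $|\ell(\lambda)-\ell(\lambda')|\le\eta$ whenever $\|f_\lambda-f_{\lambda'}\|_1\le\delta$. With $K_3=4B_1/(\tau\delta)$, it follows that

$$\ell(\lambda)-\ell(\lambda')-K_3\|f_\lambda-f_{\lambda'}\|_1\le\eta\qquad\text{for all }\lambda,\lambda'.$$

The left side is the minimum of $\ell(\lambda)-\ell(\lambda')-\int\chi_{ij}(f_\lambda-f_{\lambda'})$ over $|\chi_{ij}|\le K_3$. By the minimax theorem, one such $\chi_{ij}$ makes the oscillation of $a\mapsto\ell(a)-E_a\chi_{ij}$ at most $\eta$. After adding to $\chi_{ij}$ a constant of size at most $K_3+2B_1/\tau$, we have $|E_a\chi_{ij}-(D_a)_{ij}|\le3\eta$ for all $a$. This proves (A3). $\square$

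**Proof of Theorem 1.**

*Step 1: lower bound.* Fix an interior point $\theta$ and a mixture $\lambda$. Write the projection in Section 2.2 as $\sum_ab_af_{\theta,a}/f_{\theta,\lambda}$, with $b_a\in\mathbb R^p$. The score has mean zero and the span contains the constants, so $\sum_ab_a=0$.

For small $h$, consider the i.i.d. model $\sum_a(\lambda_a-b_a^\top h)f_{\theta+h,a}$. With its label observed, it is differentiable in quadratic mean at $h=0$, with score $s_{\theta,a}-b_a/\lambda_a$. Without the label, its score is therefore $\tilde s_{\theta,\lambda}$. Assumption 3 gives $h^\top I_{\theta,\lambda}h\ge4c_0^2|h|^2$, so $\Gamma<\infty$. Hájek's bound gives the lower limit $\operatorname{tr}(CI_{\theta,\lambda}^{-1}C^\top)$. Taking the supremum proves the lower bound, already for i.i.d. mixtures.

*Step 2: constants.* Fix $0<\gamma<1/2$ and put $h=\theta-u$. By Lemma A2, we can choose $\kappa$ so that the event $\mathcal E=\{\sqrt N|h|>\kappa\}$ satisfies

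$$P(\mathcal E)\le\gamma,\qquad4\|C\|^2N\,E[|h|^2;\mathcal E]\le\gamma$$

for all $\theta$, all strategies and all large $N$. Take $R=\kappa(\Gamma+1)/\gamma$ and $B=K_R\sqrt N/\gamma$. Choose $\epsilon$ so that

$$\epsilon\big\{1+2(\sqrt{K_0K_R}+\|C\|)+4R\big\}\le\gamma.$$

In Steps 3 and 4 we condition on the pilot sample and work on $\mathcal E^c$. All remainders are uniform over that sample, $\theta$ and the strategy.

*Step 3: moments at the true parameter.* Let $(\psi,\chi)$ be any pair used by the algorithm, and put $\Delta=\sqrt{f_{\theta,a}}-\sqrt{f_{u,a}}$. By Assumption 1,

$$\|\psi\Delta\|_2\le\tfrac12|h|\big(E_{u,a}|\psi|^2|s_{u,a}|^2\big)^{1/2}+B|h|\,\omega(|h|).$$

The product $B|h|$ is bounded. Also,

$$|h|^2E_{u,a}|\psi|^2|s_{u,a}|^2\le|h|^2N^{1/2}K_R+B^2|h|^2E_{u,a}\big[|s_{u,a}|^2;|s_{u,a}|>N^{1/4}\big]=o(1).$$

Thus $\|\psi\Delta\|_2=o(1)$. Since $f_{\theta,a}-f_{u,a}=2\sqrt{f_{u,a}}\,\Delta+\Delta^2$ and $\|\Delta\|_2=O(N^{-1/2})$, we obtain

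$$\begin{aligned}
E_{\theta,a}|\psi|^2&=E_{u,a}|\psi|^2+o(1),\\
E_{\theta,a}\psi&=E_{u,a}\psi+D_ah+o(N^{-1/2}),\\
E_{\theta,a}\chi&=E_{u,a}\chi+o(1).
\end{aligned} \tag{A6}$$

*Step 4: slope and variance.* Put

$$V_t=E_{\theta,a_t}|\psi_t|^2,\qquad D_t=E_{u,a_t}[\psi_ts_{u,a_t}^\top],\qquad J_t=\chi_t(Z_t)-C.$$

A bar denotes an average over $t\le N_1$. For $\|A\|\le R$, the projection step gives

$$\|A_{t+1}-A\|^2\le\|A_t-A\|^2-2N^{-1/2}\langle A_t-A,J_t\rangle+N^{-1}\|J_t\|^2.$$

Sum over $t$ and choose $A$ to minimize $\langle A,\bar J\rangle$. Because $J_t$ is bounded,

$$N_1^{-1}\sum_t\langle A_t,J_t\rangle+R\|\bar J\|\le O(N^{-1/2}).$$

By (A3) and (A6), $J_t-(D_t-C)$ is a bounded martingale difference plus a term of norm at most $\epsilon+o(1)$. Write $\xi_N$ for any nonnegative variable that tends to zero in $L^2$. Then

$$N_1^{-1}\sum_t\langle A_t,D_t-C\rangle+R\|\bar D-C\|\le2R\epsilon+\xi_N.$$

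Next use (A2) and (A6). Since $\|D_t\|\le\sqrt{K_0K_R}$, replacing the net point by $A_t$ gives

$$V_t\le\Gamma+2\langle A_t,D_t-C\rangle+\epsilon+2\epsilon(\sqrt{K_0K_R}+\|C\|)+o(1).$$

Combining the last two inequalities yields

$$\bar V+2R\|\bar D-C\|\le\Gamma+\gamma+\xi_N. \tag{A7}$$

Both terms on the left are nonnegative. In particular, $\sqrt N|(\bar D-C)h|\le\gamma+\xi_N$. By (A1) and (A6),

$$\sqrt N(T_0-C\theta)=\frac{\sqrt N}{N_1}\sum_t\big\{\psi_t(Z_t)-E_{\theta,a_t}\psi_t\big\}+r_N,\qquad|r_N|\le2\gamma+\xi_N. \tag{A8}$$

*Step 5: risk.* By (A7), the martingale term in (A8) has second moment at most $(\Gamma+\gamma)/(1-\gamma)+o(1)$. On $\mathcal E^c$, the final ball of the algorithm contains $C\theta$, so projection does not increase the error. On $\mathcal E$, the final error is at most $2\|C\||h|$. Consequently,

$$\limsup_N\ N\sup_\theta\mathbb E_\theta|T-C\theta|^2\le\Big(\sqrt{\tfrac{\Gamma+\gamma}{1-\gamma}}+2\gamma\Big)^2+\gamma.$$

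Let $\gamma\to0$. $\square$

**Proof of Theorem 2.** Use the preceding proof with $C=c^\top$, but choose the estimating functions more carefully.

Fix $u$ and a net point $A$. For sets $S$ containing the support of $\lambda_0$, the solutions of (A4) lie in a fixed ball of $L^2(f_{u,\lambda_0})$. By domination, each constraint in (A4) is weakly closed in this space. Weak compactness gives one $\psi^*$ satisfying (A4) for all $a$.

In model (1), we can use the same function of $(x,y-u^\top x)$ for every $u$. Only finitely many such functions are needed, and they do not depend on $N$. Use their truncations at $B$ in Lemma A3. Domination and the bound $\|\psi\Delta\|_2=o(1)$ give, on $\mathcal E^c$,

$$\lim_{b\to\infty}\ \limsup_N\ \sup E_{\theta,a}[\psi^2;|\psi|>b]=0. \tag{A9}$$

This implies the conditional Lindeberg condition. It also gives $\hat V-\bar V\to0$ in probability, where $\hat V=N_1^{-1}\sum_t\psi_t(Z_t)^2$. Indeed, the terms truncated at $b$ obey the martingale law of large numbers, and (A9) controls the rest.

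Let $\zeta$ be an independent standard normal variable, and define

$$T_N=T_0+\big\{(\Gamma+2\gamma-\hat V)_+/N_1\big\}^{1/2}\zeta.$$

Regard $\zeta$ as the sum of $N$ further independent $\mathcal N(0,1/N)$ increments. The conditional means of $\psi_t$ are $O(N^{-1/2})$. By (A7), the total conditional variance of the extended martingale, scaled by $\sqrt{N_1}$, tends in probability to $\Gamma+2\gamma$.

The martingale central limit theorem applies along every sequence of parameters, pilots and strategies. The remainder in (A8) is at most $2\gamma+o_P(1)$, and $P(\mathcal E)\le\gamma$. Letting $\gamma\to0$ sufficiently slowly proves uniform convergence to $\mathcal N(0,\Gamma)$.

For optimality, apply Hájek's bound with the loss $1\{|t|>z\}$ to the submodels of Step 1. $\square$

**Proof of Theorem 3.** Randomized rules form a weak-* compact convex set. By the minimax theorem, it suffices to bound the Bayes error for every finitely supported prior on pairs consisting of a parameter and a deterministic strategy.

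Fix such a prior, and let $\vartheta$ be the random parameter. Given $\vartheta=\theta$ and the past, the next observation has a density $P_\theta\in\mathcal P_\theta$. Thus every history determines a selection. Let $\pi_t$ be the posterior of $\vartheta$ after $t$ observations. Write $H$ for entropy and $\operatorname{MI}$ for mutual information.

*One observation removes a fixed fraction of the entropy.* Take any prior $\pi$ and any selection. Let $\hat\vartheta$ be its rule based on $n$ conditionally i.i.d. observations, and put $Q_\theta=P(\hat\vartheta=\theta)$. Apply data processing for Kullback–Leibler divergence to the event $\{\hat\vartheta=\theta\}$, separately for each $\theta$. This gives

$$\operatorname{MI}(\vartheta;\hat\vartheta)\ge\sum_\theta\pi(\theta)\Big\{(1-\delta)\log\frac1{Q_\theta}-\log2\Big\}\ge(1-\delta)H(\pi)-\log2,$$

where the last step is Gibbs' inequality. Conditional independence gives $\operatorname{MI}(\vartheta;\hat\vartheta)\le n\operatorname{MI}(\vartheta;Z_1)$.

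Apply these inequalities to $\pi_t$ and the selection determined by the history. With $H_t=EH(\pi_t)$, we obtain

$$H_{t+1}\le H_t-\frac{(1-\delta)H_t-\log2}{n}.$$

Hence $H_t\le2\log2+e^{-(1-\delta)t/n}\log M$. At $t_1=\lceil n\log\log M/(1-\delta)\rceil$, this is less than $3$.

*Reduction to a short list.* Let $\mathcal L=\{\theta:\pi_{t_1}(\theta)\ge e^{-6/\epsilon}\}$, so that $|\mathcal L|\le e^{6/\epsilon}$. Since $H_{t_1}=E\log\{1/\pi_{t_1}(\vartheta)\}$, Markov's inequality gives $P(\vartheta\notin\mathcal L)\le\epsilon/2$.

*Testing the list.* Any $f\in\mathcal P_\theta$ and $g\in\mathcal P_{\theta'}$ with $\theta\ne\theta'$ belong to some selection. The event that its rule outputs $\theta$ has probability at least $1-\delta$ under $f^{\otimes n}$ and at most $\delta$ under $g^{\otimes n}$. Therefore

$$\Big(\int\sqrt{fg}\Big)^n\le\rho_0:=2\sqrt{\delta(1-\delta)}<1.$$

Use $t_2$ further observations to run the tests of Lemma A1, with $\rho'=\rho_0^{1/(2n)}$, between all members of $\mathcal L$. Output the member that wins all its tests, if there is one. The total error probability is at most

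$$\epsilon/2+e^{6/\epsilon}\rho_0^{t_2/(2n)}.$$

This is at most $\epsilon$ once $t_2/n$ exceeds a constant depending only on $\delta$ and $\epsilon$. $\square$

**Proof of Theorem 4.** Let $\Theta=\mathbb F_2^d$, and let the groups be its linear subspaces $W$. An observation from group $W$ is

$$(W,\ \theta+W,\ X,\ X\theta),$$

where $X$ is a uniformly random binary matrix with $\lceil(\dim W+L)/n\rceil$ rows. The parameters compatible with the data form the coset $\theta+\bigcap_t(W_t\cap\ker X_t)$.

Suppose that $W_1,\dots,W_n$ are chosen in advance, and let $d_*$ be their smallest dimension. The matrices have at least $d_*+L$ rows in total. Each nonzero vector of $\bigcap_tW_t$ therefore lies in all the kernels with probability at most $2^{-d_*-L}$. There are fewer than $2^{d_*}$ such vectors. So $\theta$ is the only compatible parameter with probability at least $1-\delta$.

Now use the strategy $W_1=\mathbb F_2^d$ and $W_{t+1}=W_t\cap\ker X_t$. Under the uniform prior, the posterior after $N$ observations is uniform on $\theta+W_{N+1}$. With $d_t=\dim W_t$, we have $d_{t+1}\ge d_t-(d_t+L)/n-1$. Equivalently,

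$$d_{t+1}+L+n\ge(1-1/n)(d_t+L+n).$$

Since $1-1/n\ge e^{-1/(n-1)}$ and $d\ge\log M$, the stated bound on $N$ gives $d_{N+1}+L+n>L+n$. The posterior is then uniform on at least two points, so every rule has Bayes error at least $1/2$. $\square$

**Proof of Theorem 5.** The groups are the nonempty sets $S\subset\{1,\dots,p\}$. Put $w_{S,j}=\log(2|S|)$ for $j\in S$, and $w_{S,j}=\log(2p)$ otherwise. In group $S$, draw an index $j$ uniformly and set $x=\sqrt{p\,w_{S,j}}\,e_j$. This is a case of Section 5.2, so Assumptions 1–3 hold. Note that $w_{S,j}\ge\log2$ and $\sum_je^{-w_{S,j}}\le1$.

*Nonadaptive strategies.* Condition on the groups, and let $\bar w_j$ be the average of $w_{a_t,j}$ over $t$. By convexity, $\sum_je^{-\bar w_j}\le1$. If $\zeta_j\sim\mathcal N(0,1/\bar w_j)$, then for $v\ge2$,

$$P\big(\max_j\zeta_j^2>v\big)\le\sum_je^{-v\bar w_j/2}\le2^{1-v/2}.$$

Hence $E\max_j\zeta_j^2\le2+2/\log2<4.9$.

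Given the design, the unclipped least squares error in coordinate $j$ is $\mathcal N(0,1/\sum_tx_{tj}^2)$. By Hoeffding's inequality, $\sum_tx_{tj}^2\ge0.99N\bar w_j$ for all $j$, except with probability exponentially small in $N$. The clipped loss is bounded, so the first assertion follows.

*An adaptive strategy.* Give the coordinates of $\beta$ independent uniform signs and common magnitude $\sqrt{m/(8N)}$. Divide the sample into $m$ consecutive phases of nearly equal length. Put

$$b_r=2^{2^{m+4-r}},\qquad r=1,\dots,m+1.$$

Then $b_1\le2p$, $b_{r+1}=\sqrt{b_r}$ and $b_m=2^{16}$. Phase $r$ uses a single group $S_r$ of size $b_r/2$, and $S_1$ is fixed.

At the end of phase $r$, consider $j\in S_r$. Let $g^+_{r,j}$ and $g^-_{r,j}$ be the likelihoods, under the two signs, of that phase's responses with index $j$. The strategy *marks* $j$ with probability $\min(g^+_{r,j},g^-_{r,j})$ divided by the true likelihood, independently over $j$. It takes $S_{r+1}$ to be the first $b_{r+1}/2$ marked indices. If there are too few, the phase *fails*, and $S_{r+1}$ is a fixed set of the required size.

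With probability tending to one, every index occurs at most $2N/(mp)$ times in every phase. Condition on an index sequence with this property. For $j\in S_r$, the two mean vectors are then $\pm v$ with $|v|^2\le\frac14\log b_r$. The probability of a mark is

$$\int\min(g^+_{r,j},g^-_{r,j})\ge\frac12\Big(\int\sqrt{g^+_{r,j}g^-_{r,j}}\Big)^2=\frac12e^{-|v|^2}\ge\frac12b_r^{-1/4}.$$

Given the earlier phases, the marks are independent, and their expected number is at least $b_r^{3/4}/4\ge b_{r+1}$. By Chebyshev's inequality, phase $r$ fails with probability at most $16b_r^{-3/4}$. These bounds sum to less than $0.01$.

Reveal all marks and groups to the statistician, which cannot increase the Bayes risk. The groups are functions of earlier marks, so the likelihood factorizes over the coordinates of $\beta$. If no phase fails, every $j\in S_{m+1}$ has been marked in all phases. Its likelihood factor is then $\prod_r\min(g^+_{r,j},g^-_{r,j})$, which does not depend on its sign.

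The posterior sign of this coordinate is therefore uniform. Every estimator has conditional squared error at least $m/(8N)$ there. The lower limit of $N$ times the Bayes risk is thus at least $0.99\,m/8>m/9$. $\square$
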